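\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lag}{\mathcal{L}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\Track}{Track}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Accelerated Linear Convergence of Distributed Aggregative Optimization with Coupled Convex Constraints and No Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies distributed aggregative optimization with $m$ coupled inequality constraints. Du and Meng established linear convergence when the constraints are affine and every local constraint matrix has full row rank. Both requirements are removed here. For smooth convex constraints that admit a KKT point, a distributed primal-dual algorithm is shown to converge globally with factor $1-1/(8\sqrt\kappa)$ per gradient evaluation, where $\kappa$ is the condition number of the Lagrangian. This factor involves neither the rank nor the conditioning of the constraint Jacobian. In exchange, the agents solve $m$-dimensional quadratic programs and average an $m\times m$ matrix, which is done only once for affine constraints. In the affine case, $\ell$ random vectors can replace that matrix, where $\ell$ is the largest size of a minimal dependent set of constraints. The communication cost is then governed by the smallest nonzero singular value, as it is for equality constraints.
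\end{abstract}

\section{Introduction}
In distributed aggregative optimization, the cost of each agent depends on its own decision and on an average to which all agents contribute. The agents minimize the total cost by exchanging messages with their neighbors. Li, Xie and Hong \cite{LXH} introduced this model and solved it at a linear rate by tracking the aggregate and the gradient with respect to it. Momentum variants \cite{Liu} and directed networks \cite{Chen} were treated later.

Shared resources add constraints that couple the agents. Du and Meng \cite[Theorem 1]{DM} proved linear convergence under the constraint $\sum_iA_ix_i\le\sum_ib_i$, provided that every $A_i$ has full row rank. Thus each agent must be able to move all constraints independently, and equalities and two-sided bounds are excluded. For aggregative games, full row rank of $A=[A_1,\ldots,A_N]$ is enough \cite{Carn}. For separable costs, linear rates are known under rank or smoothness conditions on the coupling \cite{NPGA,LiLau}; see \cite{CSR} for a centralized accelerated method with a strongly convex dual problem. For equality constraints, Yarmoshik \emph{et al.} \cite{Yar,Yar2} found the optimal first-order complexity, which depends on the smallest nonzero singular value of $A$.

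Less is known for inequalities without a rank condition. For general convex constraints, the usual distributed guarantees are sublinear \cite{LFX,WWL}. Yuan and Xiao \cite{YX} recently obtained a linear rate under a calmness condition. It covers affine constraints and polyhedral local sets, with constants that come from error bounds of the particular instance. Such constants deteriorate near degeneracy \cite{LY}. For linear programs, Cole \emph{et al.} \cite{Cole} avoid this effect at the price of dimension factors and of $\log^3(1/\varepsilon)$ iterations.

The closest ideas come from centralized optimization. Zhang and Lan \cite{ZL}, extending a scheme of Nesterov \cite[Section 2.3]{Nes}, obtain accelerated rates by solving a quadratic program with linearized constraints at each step. When the constraints are sums of local terms, the dual of this program involves only an $m\times m$ matrix, a reduction also used in locally convergent methods such as \cite{ALADIN}. The obstacle on a network is that every agent sees a slightly different program. Without a rank condition, the multipliers are not stable under such perturbations, so the usual Euclidean bounds on tracking errors do not close the argument.

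This article overcomes that obstacle by measuring all errors in a norm that follows the constraint Jacobian and the current accuracy. No agent needs to know this norm, since averaging contracts every norm. The contributions are as follows.
\begin{itemize}
\item[i)] Global linear convergence is proved for smooth convex coupled constraints under the sole qualification that a KKT point exists. Accuracy $\varepsilon$ takes $O(\sqrt\kappa\log(1/\varepsilon))$ gradient evaluations, which is the optimal order. The guarantee of \cite{DM} is of order at least $\kappa^2\log(1/\varepsilon)$. To the best of my knowledge, no distributed linear rate was known in this generality.
\item[ii)] For every feasible affine system, $O(m+\sqrt\kappa\log(1/\varepsilon))$ averagings of vectors suffice. The constraint data enter only inside the logarithm, through the prefactor of the error bound.
\item[iii)] For affine systems with many rows, $\ell$ random vectors are shown to reveal the range of $A$ exactly. This gives a linear rate that is independent of $m$ and of the right-hand side, and in which no Hoffman constant appears.
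\end{itemize}

Section \ref{s2} states the problem. Section \ref{s3} contains the algorithm and its analysis. Section \ref{s4} gives two examples, and Section \ref{s5} concludes.

\emph{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm, $\|u\|_M^2=u^\top Mu$, and $\preceq$ is the semidefinite order. Vector inequalities and the positive part $[\cdot]_+$ are componentwise. $A_I$ consists of the rows of $A$ indexed by $I$, and $\underline\sigma(A)$ is the smallest nonzero singular value of $A$. For a family $u=(u_1,\ldots,u_N)$, put $\bar u=\frac1N\sum_iu_i$ and $\dev(u)=\max_i\|u_i-\bar u\|$. In $\dev_M$ the norm is $\|\cdot\|_M$.

\section{PROBLEM FORMULATION}\label{s2}
A network of $N$ agents is to solve
\begin{equation}\label{prob}
\begin{aligned}
&\min_{x\in\R^d}\ f(x)=\sum_{i=1}^Nf_i(x_i,\phi(x))\\
&\ \text{s.t.}\ \ g(x)=\sum_{i=1}^Ng_i(x_i)\le0,
\end{aligned}
\end{equation}
where $x=\col\{x_1,\ldots,x_N\}$, $x_i\in\R^{d_i}$, and $\phi(x)=\frac1N\sum_ih_i(x_i)\in\R^n$. Only agent $i$ knows $f_i$, $h_i$ and $g_i:\R^{d_i}\to\R^m$. The Jacobian of $g$ is $J(x)=[J_1(x_1),\ldots,J_N(x_N)]$. The \emph{affine case} is $g_i(x_i)=A_ix_i-b_i$, with $J=A\ne0$.

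Let $\nabla_1f_i$ and $\nabla_2f_i$ be the partial gradients of $f_i$. For $z=\col\{z_1,\ldots,z_N\}$, let $\nabla_1f(x,z)$ and $\nabla_2f(x,z)$ stack their values at $(x_i,z_i)$. With $\nabla h(x)=\diag\{\nabla h_i(x_i)\}$, define
\[
\mathcal G(x,z)=\nabla_1f(x,z)+\nabla h(x)\Big(\one\otimes\frac1N\sum_{j}\nabla_2f_j(x_j,z_j)\Big),
\]
so that $\nabla f(x)=\mathcal G(x,\one\otimes\phi(x))$.

\begin{ass}\label{a1}
The functions in \eqref{prob} are differentiable, and:
\begin{itemize}
\item[i)] $f$ is $\nu$-strongly convex.
\item[ii)] $\|\mathcal G(x,z)-\mathcal G(x',z')\|\le L_1(\|x-x'\|+\|z-z'\|)$.
\item[iii)] $\nabla_2f$ satisfies the same inequality with constant $L_2$.
\item[iv)] $\|\nabla h_i(\cdot)\|\le L_3$ for all $i$.
\item[v)] The components of $g$ are convex, $J$ is $L_4$-Lipschitz, and there is a KKT point $(x^*,\lambda^*)$:
\begin{gather*}
\nabla f(x^*)+J(x^*)^\top\lambda^*=0,\\
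\lambda^*\ge0,\quad g(x^*)\le0,\quad g(x^*)^\top\lambda^*=0.
\end{gather*}
\end{itemize}
\end{ass}

\begin{rem}
Items i)--iv) are those of \cite{DM}, while v) replaces their rank condition. It holds with $L_4=0$ for every feasible affine system. For nonlinear constraints, Slater's condition is sufficient for a KKT point to exist. The multiplier need not be unique, and the active gradients may be dependent.
\end{rem}

Dividing all $f_i$ by $\nu$, we assume from now on that $\nu=1$. Fix a multiplier $\lambda^*$ and put
\[
\Lag(x)=f(x)+g(x)^\top\lambda^*.
\]
This function is $1$-strongly convex and has minimum $f(x^*)$ at $x^*$. Let $\kappa\ge1$ be a known Lipschitz constant of $\nabla\Lag$. Any $\kappa\ge L_1(1+L_3)+L_4\|\lambda^*\|$ is admissible. In the affine case, $\kappa$ depends on $f$ alone.

In one communication round, every agent sends one message to its neighbors.

\begin{ass}\label{a2}
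The graph is undirected and connected. Its weight matrix $\mathcal W$ is symmetric and doubly stochastic, and $\rho=\|\mathcal W-\frac1N\one\one^\top\|<1$.
\end{ass}

\begin{lem}\label{l1}
For $\eta\in(0,1)$, there is a linear operation $\Avg(u)_i=\sum_jP_{ij}u_j$ that takes $\lceil\log_2(2N/\eta)/\sqrt{1-\rho}\,\rceil$ rounds, such that $P$ is doubly stochastic and $|NP_{ij}-1|\le\eta$. Consequently:
\begin{itemize}
\item[i)] $\Avg$ preserves the mean, and $\dev(\Avg(u))\le\eta\dev(u)$ in every norm.
\item[ii)] If the $U_j$ are positive semidefinite matrices, then $(1-\eta)\bar U\preceq\Avg(U)_i\preceq(1+\eta)\bar U$.
\end{itemize}
\end{lem}
\begin{proof}See Appendix \ref{pA}.\end{proof}

\section{MAIN RESULTS}\label{s3}
This section presents the algorithm, then the lemmas needed to analyze it, and finally the convergence theorem.

Choose any $\tau_0>0$ and put
\[
\theta=\kappa^{-1/2},\qquad \tau_k=\tau_0(1-\theta/8)^{2k}.
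\]
Iteration $k$ forms two points $y_k$ and $w_k$ and linearizes the constraints at $y_k$. Write $J_k=J(y_k)$ and
\begin{align*}
c_k(v)&=g(y_k)+J_k(v-y_k),\\
v_k^\circ(\lambda)&=w_k-\theta\big(\nabla f(y_k)+J_k^\top\lambda\big),\\
H_k&=\theta J_kJ_k^\top+\tau_kI_m,\\
\psi_k(\lambda)&=\tfrac12\|\lambda\|_{H_k}^2-c_k(v_k^\circ(0))^\top\lambda.
\end{align*}
Then $\nabla\psi_k(\lambda)=\tau_k\lambda-c_k(v_k^\circ(\lambda))$. The ideal step is
\begin{equation}\label{ideal}
\hat\lambda_k=\argmin_{\lambda\ge0}\psi_k(\lambda),\qquad \hat v_k=v_k^\circ(\hat\lambda_k).
\end{equation}
It is a penalized form of the step in \cite{ZL}. The penalty keeps the step well defined when the data are inexact.

The agents approximate \eqref{ideal} with the help of dynamic average trackers \cite{ZM,LXH}. A \emph{tracker} stores its last input family $u$ and its last output family $s$, both initially zero. Given a new input $u'$, the call $\Track(u')$ returns $\Avg(s+u'-u)$.

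Each agent also needs a matrix $M_{i,k}$ that approximates $H_k$ up to a factor $\chi^2$. Two choices are considered.

\emph{(G) Gram metric.} Set $\chi=1$ and $M_{i,k}=\theta S_i+\tau_kI_m$, where $S$ is obtained by applying $\Avg$ to the matrices $NJ_i(y_{i,k})J_i(y_{i,k})^\top$. In the affine case, $S$ is computed once.

\emph{(P) Projector metric, affine case.} Let $0<\sigma\le\underline\sigma(A)$ and $\chi\ge\|A\|/\sigma$. Set $M_{i,k}=\theta\sigma^2\Pi+\tau_kI_m$, where $\Pi$ is the orthogonal projector onto the range of $A$.

To find $\Pi$, let $\ell(A)$ be the largest size of a minimal linearly dependent set of rows of $A$, with $\ell(A)=0$ if the rows are independent. Let $\ell\ge\ell(A)$ be known. Before the first iteration, each agent draws an independent standard Gaussian matrix $\Omega_i\in\R^{d_i\times\ell}$. The agents apply $\Avg$ to the products $A_i\Omega_i$, and agent $i$ receives $Y_i\in\R^{m\times\ell}$. Lemma \ref{l2} shows that $Y_i$ determines $\Pi$.

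\medskip
\noindent\textbf{Algorithm 1} (Distributed Accelerated Primal-Dual Algorithm)

\noindent\textbf{Initialization:} Take $v_{i,0}=x_{i,0}$ arbitrarily and $\lambda_{i,0}=0$. Put $\vartheta=1/\chi$. Let $K=1$ if $\chi=1$, and $K=\lceil\chi\ln(1/\eta)\rceil$ otherwise.

\noindent\textbf{Iteration:} For $k\ge0$, agent $i$ performs four steps.

1) Put
\[
y_{i,k}=\frac{x_{i,k}+\theta v_{i,k}}{1+\theta},\qquad w_{i,k}=(1-\theta)v_{i,k}+\theta y_{i,k}.
\]
Abbreviate $y_i=y_{i,k}$ and $J_{i,k}=J_i(y_i)$, and form $M_{i,k}$.

2) Compute $z=\Track_1(h_i(y_i))$ and then $\mu=\Track_2(\nabla_2f_i(y_i,z_i))$. Define
\begin{align*}
G_i&=\nabla_1f_i(y_i,z_i)+\nabla h_i(y_i)\mu_i,\\
v_i[\lambda]&=w_{i,k}-\theta(G_i+J_{i,k}^\top\lambda).
\end{align*}

3) Put $\xi^0=\lambda^0=\Avg(\lambda_{i,k})$. For $t=0,\ldots,K-1$, compute
\begin{align}
p_i&=\frac{\xi_i^t+\vartheta\lambda_i^t}{1+\vartheta},\qquad q_i=(1-\vartheta)\lambda_i^t+\vartheta p_i,\notag\\
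s&=\Track_3\big(Ng_i(y_i)+NJ_{i,k}(v_i[p_i]-y_i)\big),\notag\\
\lambda_i'&=\argmin_{\lambda\ge0}\ (\tau_kp_i-s_i)^\top\lambda+\frac\chi2\|\lambda-q_i\|^2_{M_{i,k}},\label{qp}\\
\lambda^{t+1}&=\Avg(\lambda'),\qquad \xi^{t+1}=(1-\vartheta)\xi^t+\vartheta\lambda^{t+1}.\notag
\end{align}

4) Put $\lambda_{i,k+1}=\lambda_i^K$, $v_{i,k+1}=v_i[\lambda_{i,k+1}]$ and
\[
x_{i,k+1}=(1-\theta)x_{i,k}+\theta v_{i,k+1}.
\]

\begin{rem}\label{rlocal}
Under (G), each agent solves one quadratic program \eqref{qp} per iteration. If $A$ has full row rank, as it does in \cite{DM}, then (P) applies with $\ell=0$ and $\Pi=I_m$. In that case \eqref{qp} is a componentwise positive part, and Algorithm 1 uses only the elementary operations of \cite{DM}.
\end{rem}

The first lemma describes the two metrics.

\begin{lem}\label{l2}
\begin{itemize}
\item[i)] With probability one, for every $i$, the space $\ker A^\top$ is spanned by the vectors of $\ker Y_i^\top$ that have at most $\ell$ nonzero entries. Hence all agents obtain $\Pi$ exactly.
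\item[ii)] Let $\chi_H=\|A\|/\min_I\underline\sigma(A_I)$, where $I$ ranges over the nonempty independent sets of rows. Then $\ell(A)\le1+\min\{\rank A,\chi_H^2\}$.
\item[iii)] Under (G) or (P), there is a matrix $M_k$ with
\begin{equation}\label{metric}
\begin{gathered}
M_k\preceq H_k\preceq\chi^2M_k,\\
(1-\eta)M_k\preceq M_{i,k}\preceq(1+\eta)M_k\quad\text{for all }i.
\end{gathered}
\end{equation}
\end{itemize}
\end{lem}
\begin{proof}See Appendix \ref{pB}.\end{proof}

The next lemma controls a tracker in norms that change from call to call.

\begin{lem}\label{l3}
Let $B\ge1$ and $\eta\le1/(2B)$. Let the norms $\|\cdot\|_{(t)}$ satisfy $\|\cdot\|_{(t+1)}\le B\|\cdot\|_{(t)}$. Suppose that there are fixed vectors $u_i^*$ such that $\|u_i^*\|_{(1)}\le B$ and the inputs of a tracker satisfy $\|u_i^t-u_i^*\|_{(t)}\le B$ for all $i$ and $1\le t\le T$. Then its $T$-th output $s^T$ satisfies $\bar s^T=\bar u^T$ and $\dev_{(T)}(s^T)\le8\eta B^2$.
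\end{lem}
\begin{proof}See Appendix \ref{pA}.\end{proof}

The following form of Nesterov's estimate \cite{Nes} allows errors, in the spirit of \cite{SLB}. It is applied to both loops of Algorithm 1.

\begin{lem}\label{l4}
On a Euclidean space with norm $|\cdot|$, let $F$ be convex with minimizer $u^*$ and with a $\gamma^{-2}$-Lipschitz gradient, where $0<\gamma\le1$. Put $V(x,v)=F(x)-F(u^*)+\frac12|v-u^*|^2$. Given $x$ and $v$, let $y=(x+\gamma v)/(1+\gamma)$ and $w=(1-\gamma)v+\gamma y$. Suppose that $\hat v$ and $e\ge0$ satisfy
\begin{multline}\label{key}
F(y)+\langle\nabla F(y),\hat v-y\rangle+\frac{|\hat v-w|^2+|\hat v-u^*|^2}{2\gamma}\\
\le F(u^*)-\frac{|y-u^*|^2}2+\frac{|w-u^*|^2}{2\gamma}+e.
\end{multline}
Then, for every $v^+$ and $x^+=(1-\gamma)x+\gamma v^+$,
\[
\sqrt{V(x^+,v^+)}\le\sqrt{(1-\gamma)V(x,v)+\gamma e}+|v^+-\hat v|.
\]
\end{lem}
\begin{proof}See Appendix \ref{pC}.\end{proof}

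Let $R>0$ be at least as large as each of
\begin{equation}\label{R}
\begin{gathered}
\sqrt\kappa\,\|x_0-x^*\|,\quad\|\nabla f(x^*)\|,\quad\sqrt{\tau_0}\,\|\lambda^*\|,\\
\|g_i(x_i^*)\|/\sqrt{\tau_0},\quad\|h_i(x_i^*)\|,\quad\|\nabla_2f_i(x_i^*,\phi(x^*))\|,
\end{gathered}
\end{equation}
for all $i$, and let
\begin{equation}\label{Q}
Q\ge2N\kappa\chi\Big(1+\frac{L_4R}{\sqrt{\tau_0}}\Big)\prod_{j=1}^3(1+L_j).
\end{equation}
Define $r_k=R(1-\theta/8)^k$ and
\[
V_k=\Lag(x_k)-\Lag(x^*)+\tfrac12\|v_k-x^*\|^2.
\]

One rescaling simplifies the analysis. With $\Gamma=R/\sqrt{\tau_0}$, multiply all $g_i$ and $\sigma$ by $\Gamma$, and all $\tau_k$ by $\Gamma^2$. This divides all multipliers by $\Gamma$ and leaves $\Lag$, $x_k$ and $v_k$ unchanged. In the rest of the analysis we therefore assume
\begin{equation}\label{norm}
\tau_k=r_k^2,\quad\|\lambda^*\|\le1,\quad\|g_i(x_i^*)\|\le R^2,\quad1+L_4\le Q.
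\end{equation}
The notation $a\lesssim b$ means $a\le Q^Cb$, where $C$ is an absolute constant that does not depend on $k$, $t$ or $\eta$.

\begin{lem}\label{l5}
Suppose that $V_j\le r_j^2$ for all $j\le k$. Then:
\begin{itemize}
\item[i)] Inequality \eqref{key} holds for $F=\Lag$, $u^*=x^*$, $\gamma=\theta$, $(y,w,\hat v)=(y_k,w_k,\hat v_k)$ and $e=r_k^2/2$.
\item[ii)] $\|v_k^\circ(\lambda^*)-x^*\|\lesssim r_k$ and $\|\hat\lambda_k-\lambda^*\|_{H_k}\lesssim r_k$.
\item[iii)] For every $i$ and $a_i\in\R^{d_i}$,
\begin{multline*}
\|g_i(y_{i,k})+J_{i,k}(a_i-y_{i,k})-g_i(x_i^*)\|_{H_k^{-1}}\\
\lesssim\|a_i-x_i^*\|+r_k.
\end{multline*}
\item[iv)] If $k\ge1$, then $\|\cdot\|_{H_k}\lesssim\|\cdot\|_{H_{k-1}}\lesssim\|\cdot\|_{H_k}$. The same relations hold for the dual norms.
\end{itemize}
\end{lem}
\begin{proof}See Appendix \ref{pD}.\end{proof}

Part iii) is the central estimate. The local constraint terms vary by order $r_k$ only along the range of the Jacobian. In the remaining directions, where $H_k$ is as small as $r_k^2$, they vary by order $r_k^2$. A fixed number of rounds per iteration therefore suffices, as the next lemma shows.

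\begin{lem}\label{l6}
There is an absolute constant $C_0$ such that the following holds for $\eta=Q^{-C_0}$. If $V_j\le r_j^2$ for all $j\le k$, then $\|v_{k+1}-\hat v_k\|\le\theta r_k/8$.
\end{lem}
\begin{proof}See Appendix \ref{pE}.\end{proof}

The main result follows.

\begin{thm}\label{thm}
Let Assumptions \ref{a1} and \ref{a2} hold, with $\nu=1$. Let $R$ and $Q$ be as in \eqref{R} and \eqref{Q}, and let $\eta=Q^{-C_0}$. Then Algorithm 1 satisfies, for all $k\ge0$,
\begin{equation}\label{rate}
\|x_k-x^*\|\le\sqrt2\,R\Big(1-\frac1{8\sqrt\kappa}\Big)^k.
\end{equation}
This holds deterministically under (G), and with probability one under (P).
\end{thm}
\begin{proof}
We show by induction that $V_k\le r_k^2$. Since $v_0=x_0$,
\[
V_0\le\frac{\kappa+1}2\|x_0-x^*\|^2\le R^2.
\]
Suppose that $V_j\le r_j^2$ for all $j\le k$. Lemma \ref{l4}, Lemma \ref{l5}-i) and Lemma \ref{l6} give
\begin{align*}
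\sqrt{V_{k+1}}&\le\sqrt{(1-\theta)r_k^2+\theta r_k^2/2}+\theta r_k/8\\
&\le(1-\theta/4+\theta/8)r_k=r_{k+1}.
\end{align*}
Finally, $\frac12\|x_k-x^*\|^2\le V_k$ by strong convexity of $\Lag$.
\end{proof}

\begin{cor}\label{cor}
For $0<\varepsilon\le R$, put
\[
k_\varepsilon=\lceil8\sqrt\kappa\ln(2R/\varepsilon)\rceil,\qquad T=\frac{\log Q}{\sqrt{1-\rho}}.
\]
Algorithm 1 reaches $\|x_k-x^*\|\le\varepsilon$ with $k_\varepsilon$ evaluations of each local gradient and Jacobian, and with the following communication.
\begin{itemize}
\item[i)] Convex constraints, metric (G): $O(k_\varepsilon T)$ rounds, with messages of at most $\max\{m^2,n\}$ numbers.
\item[ii)] Affine constraints, metric (G): $O((m+k_\varepsilon)T)$ rounds, with messages of at most $\max\{m,n\}$ numbers.
\item[iii)] Affine constraints, metric (P): $O((\ell+\chi k_\varepsilon\log Q)T)$ rounds, with messages of at most $\max\{m,n\}$ numbers. Each agent multiplies a vector by $A_i$ or $A_i^\top$ only $O(\ell+\chi k_\varepsilon\log Q)$ times.
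\end{itemize}
\end{cor}
\begin{proof}
By Lemma \ref{l1}, a call of $\Avg$ takes $O(T)$ rounds. Each iteration makes $3+2K$ calls on vectors and $O(K)$ products. In case i), it makes one more call on a matrix. The preliminary matrices in cases ii) and iii) are averaged column by column, which takes $m$ and $\ell$ calls, respectively.
\end{proof}

\begin{rem}
Consider the setting of \cite[Theorem 1]{DM}, with $\nu=1$ and $\kappa=L_1(1+L_3)$. The first stepsize condition there forces $\alpha<1/(12L_1^2(1+2L_3^2))$, and the contraction factor is at least $1-\alpha/2$. Since $(1+L_3)^2\le\frac32(1+2L_3^2)$, that factor exceeds $1-1/(16\kappa^2)$. It also tends to one as any $A_i$ approaches rank deficiency.

The order $\sqrt\kappa\log(1/\varepsilon)$ in Corollary \ref{cor} is optimal for gradient evaluations in high dimension, even for one agent without constraints \cite[Section 2.1]{Nes}. Up to the factor $\log^2Q$ and the term $\ell$, case iii) has the form of the optimal bound for equality constraints in \cite{Yar}. Case ii) does not contradict the lower bound of \cite{Yar}, since averaging a Gram matrix is not an operation of the class considered there.
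\end{rem}

\begin{rem}
In the affine case $L_4=0$, so the algorithm needs no knowledge of $R$ or $\lambda^*$. Every $\tau_0>0$ gives the rate \eqref{rate}. For nonlinear constraints, upper bounds on $\kappa$ and on the right-hand side of \eqref{Q} are needed, and the latter enters only through its logarithm.

The network is used only through the properties of $P$ in Lemma \ref{l1}, and $P$ may change between calls. Theorem \ref{thm} therefore extends to time-varying directed networks whose doubly stochastic weights mix uniformly. On a fixed graph, exact averaging along a spanning tree replaces $T$ by the diameter.
\end{rem}

\begin{rem}
The bounds count gradients, products and rounds, and they assume exact local arithmetic. They do not count the work of solving \eqref{qp}, which has size $m$ regardless of $N$ and $d$. Recovering $\Pi$ by Lemma \ref{l2}-i) may require a one-time search over sets of at most $\ell$ rows. No search is needed if the dependencies are known, or if $\ell\ge\rank A$, in which case $Y_i$ has the same range as $A$. Random probing of a range is classical \cite{HMT}. The point here is that $\ell$ may be far smaller than the rank, much as in sparse recovery \cite{DE}, and that inexact averaging causes no error in $\Pi$.
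\end{rem}

\section{ILLUSTRATIVE EXAMPLES}\label{s4}
Both examples are analytic; no simulation is reported. The first shows that a sharper analysis of the iteration in \cite{DM} could not give Theorem \ref{thm}.

\begin{exa}
Take $N=1$, $h_1=0$ and $0<\delta\le1$. Minimize $f(x)=\frac12(x-2-\delta/2)^2$ subject to $x\le0$ and $x\le\delta$. Then $x^*=0$ and $\kappa=1$. The primal-dual iteration of \cite{DM} becomes
\begin{align*}
x_{k+1}&=x_k-\alpha\big(f'(x_k)+\one^\top\lambda_k\big),\\
\lambda_{k+1}&=\big[\lambda_k+\beta\col\{x_{k+1},x_{k+1}-\delta\}\big]_+.
\end{align*}
Start from $x_0=\delta/2$ and $\lambda_0=\col\{1,1\}$. For all $k\le2/(\beta\delta)$, induction gives
\[
x_k=\delta/2,\qquad\lambda_k=\col\{1+k\beta\delta/2,\ 1-k\beta\delta/2\}.
\]
With fixed stepsizes, reaching error $\delta/4$ thus takes at least $2/(\beta\delta)$ iterations. For Algorithm 1 with $\tau_0=1$, one may take $R=3$, so $O(\log(2/\delta))$ iterations suffice.
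\end{exa}

The second example explains the term $\ell$ in Corollary \ref{cor}-iii).

\begin{exa}
Let $D\in\R^{d\times d}$ be positive definite with $\|D\|\le1$. Minimize $\frac12\|x\|^2$ subject to $Dx\le c$, $-Dx\le-c$ and $x\le\beta\one$, where $\beta\ge\|D^{-1}c\|$. The only feasible point is $D^{-1}c$. Since $A^\top A=2D^2+I_d$, one may take $\kappa=1$, $\chi=\sqrt3$ and $\ell=d+1$.

Braverman \emph{et al.} \cite{BHSW} showed that solving polynomially conditioned systems $Dx=c$ to inverse-polynomial accuracy requires order $d$ products with $D$, up to logarithmic factors, even with randomization. On such instances $\chi k_\varepsilon\log Q$ is polylogarithmic in $d$. So the term $\ell$ cannot be dropped from the number of products.
\end{exa}

\section{CONCLUSION}\label{s5}
Distributed aggregative optimization with smooth convex coupled constraints can be solved at an accelerated linear rate whenever a KKT point exists. No rank condition is needed. For affine constraints, the dependencies among the rows cost only a one-time exchange. Two questions are left open: whether the factors $\log Q$ can be removed, and whether a comparable rate holds with general convex local sets.

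\appendices
\section{Proofs of Lemmas \ref{l1} and \ref{l3}}\label{pA}
\emph{Lemma \ref{l1}.} If $\rho=0$, take $P=\mathcal W$. Otherwise use Chebyshev acceleration as in \cite{Sca}. Let $P=\mathsf T_t(\mathcal W/\rho)/\mathsf T_t(1/\rho)$, where $\mathsf T_t$ is the Chebyshev polynomial of degree $t$. This matrix is symmetric, satisfies $P\one=\one$, and is applied in $t$ rounds. Moreover,
\[
\mathsf T_t(1/\rho)\ge\tfrac12(1+\sqrt{1-\rho})^t\ge\tfrac12\,2^{t\sqrt{1-\rho}}.
\]
For the stated $t$, this gives $\|P-\frac1N\one\one^\top\|\le\eta/N$, which bounds every entry. Part i) follows from
\[
\Avg(u)_i-\bar u=\sum_j(P_{ij}-1/N)(u_j-\bar u).
\]
Part ii) follows from $(1-\eta)/N\le P_{ij}\le(1+\eta)/N$.

\emph{Lemma \ref{l3}.} Since $\Avg$ preserves means and $s^0=u^0=0$, we have $\bar s^t=\bar u^t$ for all $t$. The hypotheses give $\|u_i^t-u_i^{t-1}\|_{(t)}\le2B^2$, also for $t=1$. Let $e_t=\dev_{(t)}(s^t)$ and $e_0=0$. By Lemma \ref{l1}-i),
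\[
e_t\le\eta(Be_{t-1}+4B^2)\le e_{t-1}/2+4\eta B^2.
\]
Hence $e_T\le8\eta B^2$.

\section{Proof of Lemma \ref{l2}}\label{pB}
i) We have $Y_i=A\Omega'$, where $\Omega'=\col_j\{P_{ij}\Omega_j\}$. As all $P_{ij}$ are positive, $\Omega'$ has a density. Let $|I|\le\ell$, so that $\rank A_I\le\ell$. If $A_I\neq0$, some minor of $A_I\Omega'$ of order $\rank A_I$ is a nonzero polynomial in $\Omega'$. Thus $\rank(A_I\Omega')=\rank A_I$ almost surely, simultaneously for all such $I$ and all $i$.

The inclusion $\ker A_I^\top\subseteq\ker(A_I\Omega')^\top$ is then an equality. So $\ker A^\top$ and $\ker Y_i^\top$ contain the same vectors with at most $\ell$ nonzero entries. A subspace is spanned by its nonzero vectors of minimal support. In $\ker A^\top$, these supports are the minimal dependent sets of rows, which have size at most $\ell$.

ii) Let $u\in\ker A^\top$ have minimal support $I\cup\{j\}$ with $j\notin I$. Choose $j$ and the scaling so that $u_j=1$ is a nonzero entry of smallest modulus. The rows in $I$ are independent, so $|I|\le\rank A$. If $I\ne\emptyset$, then $A_I^\top u_I=-A_{\{j\}}^\top$ yields
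\[
\sqrt{|I|}\le\|u_I\|\le\|A\|/\underline\sigma(A_I)\le\chi_H.
\]

iii) Under (G), take $M_k=H_k$ and apply Lemma \ref{l1}-ii). Under (P), take $M_k=M_{i,k}$ and use $\sigma^2\Pi\preceq AA^\top\preceq\chi^2\sigma^2\Pi$.

\section{Proof of Lemma \ref{l4}}\label{pC}
Let $\hat x=(1-\gamma)x+\gamma\hat v$. Since $(1-\gamma)x+\gamma w=y$, we have $\hat x-y=\gamma(\hat v-w)$. Smoothness and convexity give
\begin{multline*}
F(\hat x)\le(1-\gamma)F(x)+\gamma\big[F(y)+\langle\nabla F(y),\hat v-y\rangle\big]\\
+\tfrac12|\hat v-w|^2.
\end{multline*}
Add $\gamma$ times \eqref{key} and use
\[
|w-u^*|^2\le(1-\gamma)|v-u^*|^2+\gamma|y-u^*|^2.
\]
The result is $V(\hat x,\hat v)\le(1-\gamma)V(x,v)+\gamma e$.

Next, $|\nabla F|^2\le2\gamma^{-2}(F-F(u^*))$, so $\sqrt{F-F(u^*)}$ is Lipschitz with constant $1/(\sqrt2\gamma)$. The number $\sqrt{V(x,v)}$ is the length of the planar vector
\[
\big(\sqrt{F(x)-F(u^*)},\ |v-u^*|/\sqrt2\big).
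\]
As $x^+-\hat x=\gamma(v^+-\hat v)$, each coordinate changes by at most $|v^+-\hat v|/\sqrt2$ between $(\hat x,\hat v)$ and $(x^+,v^+)$. The claim follows.

\section{Proof of Lemma \ref{l5}}\label{pD}
Drop the index $k$. Since $V\le r^2$, the points $x$ and $v$ lie within $\sqrt2r$ of $x^*$, and so do their convex combinations $y$ and $w$. From $H=\theta JJ^\top+r^2I_m$ we obtain, for all vectors $\lambda$, $a$ and $u$,
\begin{equation}\label{basic}
\begin{gathered}
\sqrt\theta\,\|J^\top\lambda\|\le\|\lambda\|_H,\qquad r\|\lambda\|\le\|\lambda\|_H,\\
\|Ja\|_{H^{-1}}\le\|a\|/\sqrt\theta,\qquad\|u\|_{H^{-1}}\le\|u\|/r.
\end{gathered}
\end{equation}
These bounds also hold with a block $J_i$ in place of $J$.

i) The optimality conditions for $\hat\lambda$ read $\hat\lambda=[c(\hat v)]_+/\tau$. Hence $\hat v$ is the stationary point, and so the minimizer, of
\[
\Phi(v)=f(y)+\nabla f(y)^\top(v-y)+\frac{\|v-w\|^2}{2\theta}+\frac{\|[c(v)]_+\|^2}{2\tau}.
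\]
Strong convexity of $\Phi$ gives $\Phi(\hat v)+\|\hat v-x^*\|^2/(2\theta)\le\Phi(x^*)$. Convexity of $g$ gives $c(x^*)\le g(x^*)\le0$. By strong convexity of $f$, it follows that
\[
\Phi(x^*)\le f(x^*)-\tfrac12\|y-x^*\|^2+\|w-x^*\|^2/(2\theta).
\]
Finally,
\[
\Lag(y)+\nabla\Lag(y)^\top(\hat v-y)=f(y)+\nabla f(y)^\top(\hat v-y)+c(\hat v)^\top\lambda^*,
\]
and $c(\hat v)^\top\lambda^*\le\|[c(\hat v)]_+\|^2/(2\tau)+\tau/2$ because $\lambda^*\ge0$ and $\|\lambda^*\|\le1$. Together with $\Lag(x^*)=f(x^*)$, these relations give \eqref{key}.

ii) We have $v^\circ(\lambda^*)=w-\theta\nabla\Lag(y)$ and $\nabla\Lag(x^*)=0$. Thus $\|v^\circ(\lambda^*)-x^*\|\le\sqrt2(1+\sqrt\kappa)r$.

Let $u=c(x^*)-g(x^*)$, so that $\|u\|\le\frac{L_4}2\|y-x^*\|^2\le L_4r^2$. Put $\Delta=\hat\lambda-\lambda^*$. Optimality of $\hat\lambda$ gives $\nabla\psi(\hat\lambda)^\top\Delta\le0$. Therefore
\begin{align*}
\|\Delta\|_H^2&\le-\nabla\psi(\lambda^*)^\top\Delta\\
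&=\big(g(x^*)+u+J(v^\circ(\lambda^*)-x^*)-\tau\lambda^*\big)^\top\Delta.
\end{align*}
Here $g(x^*)^\top\Delta=g(x^*)^\top\hat\lambda\le0$. By \eqref{basic},
\[
\|\Delta\|_H\le L_4r+\|v^\circ(\lambda^*)-x^*\|/\sqrt\theta+r\lesssim r.
\]

iii) Varying one block of $x$ shows that $J_i(\cdot)$ is $L_4$-Lipschitz. The vector in question therefore equals $J_i(a_i-x_i^*)$ plus a Taylor remainder of norm at most $L_4r^2$. Apply \eqref{basic}.

iv) We have $r_k\le r_{k-1}\le\frac87r_k$ and $\|y_k-y_{k-1}\|\le4r_k$. Hence $\|J_k^\top\lambda\|$ and $\|J_{k-1}^\top\lambda\|$ differ by at most $4L_4r_k\|\lambda\|$. The two norms are thus equivalent within a factor $O(1+L_4)$, and so are their duals.

\section{Proof of Lemma \ref{l6}}\label{pE}
Put $\zeta=\sqrt\eta$. We use induction on $k$ and prove two further claims for each iteration. The first is
\begin{equation}\label{carry}
\max_i\|\lambda_{i,k+1}-\hat\lambda_k\|_{H_k}\le r_k.
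\end{equation}
The second is that all tracker inputs satisfy the hypotheses of Lemma \ref{l3}, with $B$ a fixed power of $Q$ for each tracker.

The input bounds are derived afresh from $V_j\le r_j^2$, from \eqref{carry} and from \eqref{inv} below, all of which have explicit constants. So the exponents hidden in $\lesssim$ do not grow with $k$ or $t$. Only finitely many exponents occur, and $C_0$ is chosen large relative to them. We drop the index $k$ where no confusion arises.

\emph{Step 1: the gradient.} For the first two trackers, use the norms $\|\cdot\|/r_k$ and the reference vectors $h_i(x_i^*)$ and $\nabla_2f_i(x_i^*,\phi(x^*))$. These vectors have length at most $r_0$.

Since $\|h_i(y_i)-h_i(x_i^*)\|\le\sqrt2L_3r$, Lemma \ref{l3} gives $\bar z=\phi(y)$ and $\dev(z)\lesssim\eta r$. Hence $\|z-\one\otimes\phi(x^*)\|\lesssim r$. By Assumption \ref{a1}-iii), the inputs of the second tracker are within $Q^{O(1)}r$ of their references. Thus $\bar\mu=\frac1N\sum_j\nabla_2f_j(y_j,z_j)$ and $\dev(\mu)\lesssim\eta r$. With $G=\col\{G_i\}$, Assumption \ref{a1}-ii) and iv) yield
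\begin{equation}\label{grad}
\|G-\nabla f(y)\|\le\sqrt N\big(L_1\dev(z)+L_3\dev(\mu)\big)\lesssim\eta r.
\end{equation}

\emph{Step 2: the start of the inner loop.} We claim that $\|\lambda_{i,k}-\lambda^*\|_H\lesssim r$ for all $i$. For $k\ge1$, this follows from \eqref{carry} and Lemma \ref{l5}-ii), both at $k-1$, and from Lemma \ref{l5}-iv). For $k=0$, we have $\lambda_{i,0}=0$ and $y_0=x_0$, and the KKT conditions give
\[
\|\lambda^*\|_{H_0}\le\|\nabla f(x^*)\|+L_4\|x_0-x^*\|+R\lesssim R.
\]
Consequently $\dev_H(\lambda^0)\lesssim\eta r$, which is at most $\zeta r$ for large $C_0$. With $M$ from \eqref{metric}, define
\[
U_t=\tfrac12\|\bar\xi^t-\hat\lambda\|_H^2+\tfrac12\|\bar\lambda^t-\hat\lambda\|_M^2.
\]
Lemma \ref{l5}-ii) gives $\sqrt{U_0}\lesssim r$. We prove by induction on $t$ that
\begin{equation}\label{inv}
\dev_H(\xi^t),\ \dev_H(\lambda^t)\le\zeta r,\qquad\sqrt{U_t}\le\sqrt{U_0}+r.
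\end{equation}
The case $t=0$ has just been checked.

\emph{Step 3: the data of the local programs.} Assume \eqref{inv} up to some $t<K$. The families $p$ and $q$ are convex combinations of $\xi^t$ and $\lambda^t$. Hence $\dev_H(p)$ and $\dev_H(q)$ are at most $\zeta r$, and
\[
\|\bar p-\hat\lambda\|_H+\|\bar q-\hat\lambda\|_H\lesssim r.
\]
Let $a=\col\{v_i[p_i]\}$. By \eqref{basic} and \eqref{grad},
\begin{equation}\label{aerr}
\|a-v^\circ(\bar p)\|\le\theta\|G-\nabla f(y)\|+\sqrt{N\theta}\,\dev_H(p)\lesssim\zeta r.
\end{equation}
By Lemma \ref{l5}-ii),
\[
\|v^\circ(\bar p)-x^*\|\le\|v^\circ(\lambda^*)-x^*\|+\sqrt\theta\,\|\bar p-\lambda^*\|_H\lesssim r.
\]
Therefore $\|a-x^*\|\lesssim r$.

For the third tracker, use the norms $\|\cdot\|_{H_k^{-1}}/r_k$ and the reference vectors $Ng_i(x_i^*)$. By \eqref{norm} and \eqref{basic}, these vectors have initial norm at most $N$. Lemma \ref{l5}-iii) and iv) verify the other hypotheses of Lemma \ref{l3}. Thus $\bar s=c(a)$ and $\dev_{H^{-1}}(s)\lesssim\eta r$.

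Put $d_i=\tau p_i-s_i$. Since $\tau^2H^{-1}\preceq H$, we get from \eqref{basic} and \eqref{aerr}
\begin{multline}\label{derr}
\|d_i-\nabla\psi(\bar p)\|_{H^{-1}}\le\dev_H(p)+\dev_{H^{-1}}(s)\\
+\|a-v^\circ(\bar p)\|/\sqrt\theta\lesssim\zeta r.
\end{multline}

\emph{Step 4: the exact inner step.} Let
\[
\lambda^\circ=\argmin_{\lambda\ge0}\ \nabla\psi(\bar p)^\top\lambda+\frac\chi2\|\lambda-\bar q\|_M^2.
\]
We apply Lemma \ref{l4} in the norm $\|\cdot\|_M$, with $\gamma=\vartheta$, to
\[
F(\lambda)=\psi(\lambda)-\nabla\psi(\hat\lambda)^\top(\lambda-\hat\lambda)
=\psi(\hat\lambda)+\tfrac12\|\lambda-\hat\lambda\|_H^2.
\]
By \eqref{metric}, the gradient of $F$ is $\chi^2$-Lipschitz in this norm.

Let $l$ be the linearization of $\psi$ at $\bar p$. Since $\lambda^\circ\ge0$, we have $\nabla\psi(\hat\lambda)^\top(\lambda^\circ-\hat\lambda)\ge0$. So the linearization of $F$ at $\bar p$, evaluated at $\lambda^\circ$, is at most $l(\lambda^\circ)$. The definition of $\lambda^\circ$ gives
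\[
l(\lambda^\circ)+\frac\chi2\big(\|\lambda^\circ-\bar q\|_M^2+\|\lambda^\circ-\hat\lambda\|_M^2\big)\le l(\hat\lambda)+\frac\chi2\|\hat\lambda-\bar q\|_M^2.
\]
Also $l(\hat\lambda)\le\psi(\hat\lambda)-\frac12\|\bar p-\hat\lambda\|_M^2$, because $M\preceq H$. Hence \eqref{key} holds with $(y,w,\hat v)=(\bar p,\bar q,\lambda^\circ)$ and $e=0$. Lemma \ref{l4} yields
\begin{equation}\label{Urec}
\sqrt{U_{t+1}}\le\sqrt{(1-\vartheta)U_t}+\|\bar\lambda^{t+1}-\lambda^\circ\|_M.
\end{equation}
With $v^+=\lambda^\circ$, the same lemma gives $\frac12\|\lambda^\circ-\hat\lambda\|_M^2\le U_t$. In particular, $\|\lambda^\circ-\bar q\|_M\lesssim r$.

\emph{Step 5: the computed inner step.} Add the variational inequalities that characterize $\lambda_i'$ and $\lambda^\circ$. With $\Delta_i=\lambda_i'-\lambda^\circ$, this gives
\begin{multline*}
\chi\|\Delta_i\|_{M_i}^2\le-\Delta_i^\top\big[d_i-\nabla\psi(\bar p)\\
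+\chi(M_i-M)(\lambda^\circ-\bar q)+\chi M_i(\bar q-q_i)\big].
\end{multline*}
By \eqref{metric}, which also implies $M^{-1}\preceq\chi^2H^{-1}$, and by \eqref{derr},
\begin{multline*}
(1-\eta)\|\Delta_i\|_M\le\|d_i-\nabla\psi(\bar p)\|_{H^{-1}}+\eta\|\lambda^\circ-\bar q\|_M\\
+(1+\eta)\dev_H(q)\lesssim\zeta r.
\end{multline*}
So $\max_i\|\Delta_i\|_M\le E$, where $E=Q^C\zeta r$ for a fixed $C$.

Lemma \ref{l1} now gives $\|\bar\lambda^{t+1}-\lambda^\circ\|_M\le E$ and, for large $C_0$,
\[
\dev_H(\lambda^{t+1})\le2\eta\chi E\le\zeta r.
\]
By convexity, $\dev_H(\xi^{t+1})\le\zeta r$ as well. Iterating \eqref{Urec} and using $1-\sqrt{1-\vartheta}\ge\vartheta/2$, we find
\begin{equation}\label{Uend}
\sqrt{U_{t+1}}\le(1-\vartheta)^{(t+1)/2}\sqrt{U_0}+2\chi E.
\end{equation}
For large $C_0$ we have $2\chi E\le r$, which proves \eqref{inv} at $t+1$.

\emph{Step 6: the end of the inner loop.} The choice of $K$ gives $(1-\vartheta)^{K/2}\le\zeta$; the left-hand side vanishes when $\chi=1$. Thus $\sqrt{U_K}\lesssim\zeta r$ by \eqref{Uend}, and
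\[
\|\lambda_{i,k+1}-\hat\lambda\|_H\le\zeta r+\chi\sqrt{2U_K}\lesssim\zeta r.
\]
By \eqref{basic} and \eqref{grad},
\begin{multline*}
\|v_{k+1}-\hat v\|\le\theta\|G-\nabla f(y)\|\\
+\sqrt{N\theta}\,\max_i\|\lambda_{i,k+1}-\hat\lambda\|_H\lesssim\zeta r.
\end{multline*}
Since $1/\theta\le Q$, a sufficiently large absolute $C_0$ makes the first bound at most $r$ and the second at most $\theta r/8$. This proves \eqref{carry} and the lemma.

\end{document}
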